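# A rule of signs for the phase transitions of complex matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase transitions of the planar complex matrix model are counted along the whole temperature axis. If the confining potential is a polynomial or an entire function with $m$ negative couplings, the equilibrium solution has at most $2m$ critical temperatures, whatever the degree and however many couplings are positive. For every $m$ the bound is attained by a single-well polynomial with $m+1$ couplings. The bound follows from a local theorem for real analytic potentials: a suitable differential inequality of order $2\nu+2$ on an interval allows at most $\nu$ multi-critical points there, counted with multiplicity and summed over all temperatures. For the hermitian model the same method shows that a confining polynomial with $k$ terms has at most $4k-4$ critical temperatures.

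## 1 Introduction

The large-$N$ behavior of a matrix model is organized by the support of its eigenvalue density. The loop equations can be solved order by order for a given number of arcs [1, 2], with oscillating corrections when there is more than one [3, 4]. This description breaks down when an arc is born, when two arcs merge, or when the density acquires extra zeros at an endpoint.

For the complex matrix model Akemann [2] listed five ways in which two arcs can degenerate. He also introduced a temperature by $V\to V/T$, computed the derivative of the two-arc string susceptibility $U(T)$, and pointed out that it leaves more room for critical behavior than the one-arc expression. His potential is a series with infinitely many couplings, and its argument is a positive matrix. This is the setting of Descartes' rule of signs, and it suggests a question. How many times can $U(T)$ become singular for one potential, and can a bound be read off from the signs of the couplings?

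For a real analytic potential there are finitely many arcs at each temperature, and for a polynomial their number is bounded in terms of the degree [5]. The critical temperatures are isolated [6]. The local behavior at a transition and the complete evolution for quartic potentials are described in [7, 8], and certain rational fields are treated in [9].

The known criteria which do not involve the degree concern the support at a single temperature. The classical one, due to Mhaskar and Saff, says that the support meets an interval in a connected set if $V'$ or $xV'$ increases there [10, Theorem IV.1.10]. Single powers on a finite interval were analyzed in [5, 11, 12, 13]. In the related small dispersion limit of the KdV equation, Grava [14] bounded the genus using the sign of a higher derivative of the data. Bounds of this type do not limit the number of transitions, because gaps may open and close one after another. This happens in the examples constructed below.

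Here the whole temperature axis is treated at once. Each negative coupling allows at most one birth and one multi-critical point during the entire evolution, and positive couplings allow none. To my knowledge no degree-independent bound of this kind has been published. The proof pairs points where the effective potential is concave, taken at different temperatures, with one generalized divided difference. Two known tools make this possible: the formula of Buyarov and Rakhmanov [15] for the growth of the density, and an inequality for totally positive matrices [16, 17].

Section 2 fixes the notation and section 3 states the results. The bound is derived in section 4 and shown to be optimal in section 5. Section 6 carries it over to the hermitian model. Two technical steps are placed in the appendices.

## 2 Basic Definitions

The partition function is
$$
Z=\int dX^\dagger dX\,\exp\Big(-\frac NT\,\mathrm{Tr}\,V(X^\dagger X)\Big),\tag{2.1}
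$$
with $X$ a complex $N\times N$ matrix. The potential is assumed to be real analytic on $[0,\infty)$ and *confining*, meaning $V(x)/\log x\to\infty$.

Let $\mu_T$ be $T$ times the limiting eigenvalue distribution of $X^\dagger X$. It minimizes
$$
\int V\,d\mu-\iint\log|x-y|\,d\mu(x)\,d\mu(y)
$$
among positive measures of mass $T$ on $[0,\infty)$. Only this equilibrium solution is considered. Its density is $\rho_T$ and its support is $\sigma_T$. It is characterized by the existence of a constant $\ell_T$ for which the effective potential
$$
\varphi_T(x)=V(x)-2\int\log|x-y|\,d\mu_T(y)-\ell_T\tag{2.2}
$$
is nonnegative and vanishes on $\sigma_T$. At $T=0$ put $\mu_0=0$, $\sigma_0=\emptyset$ and $\varphi_0=V-\min V$.

Three known facts will be used. They follow from the cited results on the real line, applied to the even potential $V(p^2)$.

**(F1)** [5] For $T>0$ the support is a finite union of intervals of positive length, the arcs. The function
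$$
Y_T(z)=zV'(z)-2T+2\int\frac{y\,d\mu_T(y)}{y-z}\tag{2.3}
$$
equals $z\varphi_T'(z)$ at real points off the support. Its square extends analytically to a neighborhood of $[0,\infty)$, is not identically zero, and satisfies $2\pi x\rho_T(x)=|Y_T^2(x)|^{1/2}$ on $\sigma_T$.

**(F2)** [15] The sets $\sigma_T$ increase with $T$, and
$$
\mu_T=\int_0^T\omega_t\,dt,\qquad \varphi_T=\varphi_0-2\int_0^TG_t\,dt.\tag{2.4}
$$
Here $\omega_t$ is the equilibrium probability measure of the set $\sigma_t$ without external field, and $G_t$ is the Green function of $\mathbb C\setminus\sigma_t$ with pole at infinity.

By Dini's theorem $\varphi_T(x)$ is therefore jointly continuous. Moreover,
$$
\varphi_t(x)=0,\quad T>t\quad\Longrightarrow\quad x\in\sigma_T,\tag{2.5}
$$
since otherwise (2.4) would give $\varphi_T(x)<0$.

For $x\in\sigma_T$ let $2r$ be the order of vanishing of $Y_T^2$ at $x$. The regular values are $r=0$ inside an arc and $r=\frac12$ at an endpoint, including a hard edge at the origin. All other points have $r\ge\frac32$ [6]. They are called *multi-critical*, and their *weight* is the largest integer $w$ with
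$$
2w-1<r.\tag{2.6}
$$
Thus $w\geq1$. The weight is $w$ when the density vanishes with exponent $2w$ inside an arc, or with exponent $2w+\frac12$ at an endpoint $x>0$.

A point $x\notin\sigma_T$ with $\varphi_T(x)=0$ is a *birth point* at temperature $T$. The birth points at $T=0$ are the global minima of $V$. Among the five degenerations of [2], the two pure shrinkings give birth points and the other three give multi-critical points.

A temperature $T>0$ is *critical* if it has a birth point or a multi-critical point. These are the phase transitions to be counted.

**(F3)** [6] Near a temperature which is not critical, the endpoints of the arcs are constant in number and real analytic in $T$.

With $F_0$ the planar free energy, (2.4) gives the string susceptibility as
$$
U(T)=\frac{d^2}{dT^2}\big(T^2F_0\big)=2\log\operatorname{cap}\sigma_T+\text{const}.\tag{2.7}
$$
By (F3) it is analytic away from the critical temperatures.

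## 3 The rule of signs

Write $\theta=x\,d/dx$. The general result is local in $x$ and global in $T$.

**Theorem 1.** *Let $V$ be real analytic and confining on $[0,\infty)$. Let $P$ be a monic polynomial of degree $2\nu$, with only real roots, which is nonnegative at every integer. Suppose that*
$$
P(\theta)\,\theta^2V\ge0\tag{3.1}
$$
*on an interval $J\subset[0,\infty)$ of positive length. Then:*

*(i) the weights of the multi-critical points in $J$, summed over all $T>0$, add up to at most $\nu$;*

*(ii) $J$ contains at most $\nu+1$ birth points, counted over all $T\ge0$.*

*If $J=[0,\infty)$, there are at most $2\nu$ critical temperatures.*

The last sentence follows from (i) and (ii), because at least one birth occurs at $T=0$. For $\nu=0$, condition (3.1) is that of Mhaskar and Saff. Although the eigenvalues interact at long range, the bounds do not depend on the shape of $V$ outside $J$.

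Now take the potential in the form used in [2],
$$
V(x)=\sum_{j\ge1}\frac{g_j}{j}\,x^j.\tag{3.2}
$$
Let $\nu(V)$ be the least number of pairs $\{n,n+1\}$ of consecutive integers which cover the set $\{j:g_j<0\}$. It does not exceed the number of negative couplings.

**Theorem 2.** *Let (3.2) be a confining polynomial or entire function with finitely many negative couplings. Then it has at most $2\nu(V)$ critical temperatures, and the total weight of all its multi-critical points is at most $\nu(V)$. In particular a confining polynomial with $k$ nonzero couplings has at most $2k-2$ critical temperatures.*

To deduce this, let $P(t)$ be the product of the factors $(t-n)(t-n-1)$ over the covering pairs. Then $P(\theta)\theta^2V=\sum_j jP(j)g_jx^j$ has no negative coefficient, so Theorem 1 applies with $J=[0,\infty)$. For a confining polynomial the highest coupling is positive, whence $\nu(V)\le k-1$.

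For example, $V=e^x-1-gx^j$ has at most two critical temperatures for every real $g$ and every integer $j\geq1$.

**Theorem 3.** *For every $m\ge1$ there are integers $0<j_1<\dots<j_m<D$ and numbers $c_i>0$ such that*
$$
V(x)=\frac{x^D}{D}-\sum_{i=1}^mc_ix^{j_i}\tag{3.3}
$$
*has exactly $2m$ critical temperatures.*

So both bounds $2\nu$ and $2k-2$ are optimal. The couplings in (3.3) change sign only once, and $V$ has a single well. Hence no bound can hold in terms of the number of sign changes, the quantity in Descartes' original rule.

## 4 Derivation of the bound

### 4.1 The concavity function

Define
$$
K_T(x)=(xV')'(x)+2\int k_y(x)\,d\mu_T(y),\qquad k_y(x)=\frac{y}{(y-x)^2},\tag{4.1}
$$
with values in $(-\infty,\infty]$. It has four properties.

**(K1)** Off the support, $K_T=Y_T'=(x\varphi_T')'$. On the support, $K_T=\infty$ except at finitely many points. Both statements follow from (F1).

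**(K2)** By (2.4), $K_T(x)$ is nondecreasing and left continuous in $T$. It increases strictly as long as it is finite.

**(K3)** If $\varphi_t(x)=0$ and $T>t$, then $K_T(x)=\infty$.

Indeed, take $t<t'<T$. By (2.5), $x$ belongs to an arc of $\sigma_{t'}$. For $t'<s<T$ the density of $\omega_s$ on that arc is at least the arcsine density of a fixed interval containing $\sigma_T$. So $\rho_T$ is bounded below on the arc, and the integral in (4.1) diverges, also when $x=0$.

**(K4)** If $x$ is multi-critical at $T$ with weight at least $w$, then
$$
K_0^{(j)}(x)+2\int k_y^{(j)}(x)\,d\mu_T(y)=0,\qquad 0\le j\le2w-2,\tag{4.2}
$$
and the integrals converge absolutely.

To see this, note that $\int y\,|y-x|^{-2w}d\mu_T(y)<\infty$ by (F1) and (2.6). Insert
$$
\frac1{y-z}=\sum_{j=0}^{2w-1}\frac{(z-x)^j}{(y-x)^{j+1}}+\frac{(z-x)^{2w}}{(y-x)^{2w}(y-z)}
$$
into (2.3), with $z=x+i\epsilon$. Since $\epsilon/|y-z|\le1$, dominated convergence shows that the remainder contributes $o(\epsilon^{2w-1})$. On the other hand $Y_T(z)=O(\epsilon^r)=o(\epsilon^{2w-1})$. The coefficients of $(z-x)^1,\dots,(z-x)^{2w-1}$ must therefore vanish, which is (4.2).

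### 4.2 Chains

A *chain* consists of points $x_1<\dots<x_n$, temperatures $T_i>0$ and integers $w_i\ge1$, subject to two conditions.

- For each $i$, either $w_i=1$ and $K_{T_i}(x_i)\le0$, or $x_i$ is multi-critical at $T_i$ with weight at least $w_i$.
- For each $i<n$, the function $K_{\min(T_i,T_{i+1})}$ is positive, possibly infinite, somewhere in $(x_i,x_{i+1})$.

In both alternatives of the first condition $K_{T_i}(x_i)\le0$. Hence by (K3),
$$
x_i\notin\sigma_t\quad\text{for }t<T_i.\tag{4.3}
$$

**Proposition.** *Under the assumptions of Theorem 1, every chain in $J$ has $\sum_iw_i\le\nu$.*

Suppose the contrary. By dropping the last points and lowering the last remaining weight, one may assume $\sum_i w_i=\nu+1$. A contradiction is reached in three steps.

**Step 1. Separating points.** For each $i<n$ there are a point $\xi_i\in(x_i,x_{i+1})$ and a temperature $0\le s_i<\min(T_i,T_{i+1})$ with
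$$
0\le K_{s_i}(\xi_i)<\infty,\qquad \sigma_t\cap[x_i,x_{i+1}]=\emptyset\quad\text{for }t<s_i.\tag{4.4}
$$

If $K_0\ge0$ somewhere in the open interval, take $s_i=0$. Otherwise put $I=[x_i,x_{i+1}]$ and
$$
s=\sup\{t\geq 0:K_t\le0\text{ on }I\}.
$$
By (K2), $K_s\le0$ on $I$. The second chain condition gives $s<\min(T_i,T_{i+1})$, so $K_s<0$ at both ends of $I$. By (K1) and (4.3), $I$ does not meet $\sigma_s$.

Assume that $K_s<0$ on all of $I$. At a zero of the nonnegative function $\varphi_s$ in $I$ one would have $K_s=\varphi_s'+x\varphi_s''\ge0$, also at $x=0$. Hence $\varphi_s>0$ on $I$. By continuity, $\sigma_t$ avoids a fixed neighborhood of $I$ for $t$ slightly above $s$. Then $K_t-K_s=O(t-s)$ uniformly on $I$, contradicting the definition of $s$.

So $K_s$ vanishes at an interior point $\xi_i$, and $s_i=s$ satisfies (4.4).

**Step 2. A linear functional.** The following statement is proved in appendix A. It is the only place where (3.1) enters.

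**Lemma.** *Let $x_1<\xi_1<x_2<\dots<\xi_{n-1}<x_n$ lie in $J$, and let $\sum_i w_i=\nu+1$. There are numbers $B_i\ge0$ and functionals $L_i$, not all of the $L_i$ being zero, with the following properties. Each $L_i(f)$ is a linear combination of $f(x_i),\dots,f^{(2w_i-2)}(x_i)$, with a nonnegative coefficient if $w_i=1$. The blocks*
$$
L_{ab}(f)=\sum_{i=a}^bL_i(f)-\sum_{i=a}^{b-1}B_if(\xi_i),\qquad a\le b,
$$
*satisfy*
$$
L_{ab}(k_y)\ge0\quad\text{for all }y>0\text{ outside }[x_a,x_b],\tag{4.5}
$$
$$
L_{1n}(K_0)\ge0.\tag{4.6}
$$

**Step 3. Integration over the temperature.** The first chain condition, (4.2) and (4.4) give
$$
L_i(K_0)+2\int L_i(k_y)\,d\mu_{T_i}(y)\le0,\qquad -B_iK_{s_i}(\xi_i)\le0.
$$
Add all these inequalities and insert (2.4). Every integral converges absolutely, so
$$
L_{1n}(K_0)+2\int_0^\infty dt\int\Phi_t(y)\,d\omega_t(y)\le0,\tag{4.7}
$$
where
$$
\Phi_t(y)=\sum_{i:\,T_i>t}L_i(k_y)-\sum_{i:\,s_i>t}B_i\,k_y(\xi_i).\tag{4.8}
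$$

Fix $t>0$, and link $i$ to $i+1$ whenever $s_i>t$. In that case both $T_i$ and $T_{i+1}$ exceed $t$. The indices with $T_i>t$ thus fall into maximal linked runs $a,\dots,b$, and $\Phi_t(y)$ is the sum of the corresponding blocks $L_{ab}(k_y)$. By (4.3) and (4.4), none of the intervals $[x_a,x_b]$ meets $\sigma_t$. Therefore (4.5) gives $\Phi_t\ge0$ almost everywhere with respect to $\omega_t$.

Choose $i$ with $L_i\ne0$. For $t<T_i$ the rational function $\Phi_t$ has a pole at $y=x_i$, so it has only finitely many zeros. Since $\omega_t$ has no atoms, the double integral in (4.7) is strictly positive. This contradicts (4.6) and proves the Proposition.

### 4.3 Proof of Theorem 1

**(i)** Take finitely many multi-critical points in $J$, each with its temperature and weight. Their positions are distinct, since by (K3) and (K4) a point cannot be multi-critical at two temperatures. Only the second chain condition has to be checked.

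Of two neighbors, let $x$ be one with the lower temperature $T$. If $\sigma_T$ continues from $x$ towards the other point, then $K_T=\infty$ somewhere in between, by (K1).

Otherwise $x>0$ is an endpoint facing the other point, and $Y_T(x)=0$. If $K_T=Y_T'\le0$ held near $x$ on that side, integration would give $\varphi_T\le0$ there. Then $\varphi_T$ and $Y_T$ would vanish on an interval, which (F1) excludes. So the points form a chain, and the Proposition gives (i).

**(ii)** Let $b_0<\dots<b_q$ be birth points in $J$. For $1\le i\le q$, let $t$ be the larger of the birth temperatures of $b_{i-1}$ and $b_i$. Near the point born at $t$, the function $\varphi_t$ is analytic and not identically zero. It is therefore positive somewhere in $(b_{i-1},b_i)$.

The same holds at a temperature $T_i$ slightly above $t$, and by (2.5) both points then lie in $\sigma_{T_i}$. Hence $\varphi_{T_i}$ has a positive maximum at some $x_i\in(b_{i-1},b_i)$, where $K_{T_i}(x_i)\le0$. By (K3), $K_{\min(T_i,T_{i+1})}(b_i)=\infty$. Thus $x_1,\dots,x_q$ form a chain with all $w_i=1$, and $q\le\nu$. This completes the proof.

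## 5 A single well with many transitions

A concave power can split the support when the eigenvalues are pressed against a wall [5, 11]. For Theorem 3 this effect is produced on $m$ different scales of length and temperature. The wall is replaced by the term $x^D/D$ at the end.

It is convenient to use the variable $u=1-x$ and to allow potentials $v(u)$ on any closed interval $\Sigma$. The definitions of $\mu_t$ and $\varphi_t$, as well as (F2), carry over.

### 5.1 Cycles

A potential has a *cycle* in $[t_1,t_3]$ if there are $0<t_1<t_2<t_3$, an interval $I=(a,b)$ with $0<a<b<\infty$, and a point $c\in I\cap\Sigma$ such that:

- **(C1)** $\varphi_{t_1}>0$ on $\Sigma\cap[c,\infty)$;
- **(C2)** $\varphi_{t_2}(c)>0$, and $\mu_{t_2}$ gives positive mass to both $(a,c)$ and $(c,b)$;
- **(C3)** $v''(u)+2\int(y-u)^{-2}d\mu_{t_3}(y)>0$ on $\bar I\cap\Sigma$.

For a polynomial complex matrix model, a cycle contains at least two critical temperatures. By Theorem 2 there are only finitely many in total, so $t_2$ can be increased slightly to make it non-critical.

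If $[t_1,t_2]$ contained no critical temperature, the largest endpoint in the variable $u$ would move continuously, by (F3). It would pass through $c$, although $c\notin\sigma_{t_2}$.

If $[t_2,t_3]$ contained none, the arcs on the two sides of $c$ would stay distinct. Then $\varphi_{t_3}$ would have a local maximum in a gap inside $I$, contradicting (C3).

### 5.2 Two potentials with a cycle

Consider
$$
v(u)=u-\kappa e^{-u}\ \text{ on }[0,\infty),\qquad\quad v(u)=-(1-u)^j\ \text{ on }[0,1].\tag{5.1}
$$
Both have a cycle if $\kappa$, respectively $j$, is large enough.

Each has its only minimum at $u=0$, so $0\in\sigma_t$ for all $t>0$. If $\sigma_t=[0,B]$ with $B$ in the interior of $\Sigma$, the standard one-arc solution gives
$$
\rho_t(u)=\frac{M_B(u)}{2\pi}\sqrt{\frac{B-u}{u}}\quad(u<B),\qquad
\varphi_t'(u)=M_B(u)\sqrt{\frac{u-B}{u}}\quad(u>B),\tag{5.2}
$$
$$
M_B(u)=\frac1\pi\int_0^B\frac{uv'(u)-yv'(y)}{u-y}\,\frac{dy}{\sqrt{y(B-y)}},\qquad
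t=\frac1{2\pi}\int_0^B\frac{yv'(y)\,dy}{\sqrt{y(B-y)}}.\tag{5.3}
$$
Conversely, if $M_B>0$ on $\Sigma$, these formulas give the equilibrium measure. Let $\widehat M_B$ be the first integral in (5.3) with $uv'(u)$ replaced by $f(u)=ue^{-u}$. The first potential has $M_B=1+\kappa\widehat M_B$.

**High temperature.** The difference quotient of $f$ at $u$ and $y$ is bounded by $C/(1+y)$, uniformly in $u\ge0$. Thus $|\widehat M_B|\le C/\sqrt{1+B}$. For fixed $\kappa$ and all large $t$, the first potential therefore has a single, arbitrarily long arc with positive density inside.

For the second potential and large $t$, the density is $(t+q(u))/(\pi\sqrt{u(1-u)})$ on all of $[0,1]$, with a polynomial $q$ independent of $t$. In both cases (C3) holds for any given $I$ once $t_3$ is large, because the integral is infinite.

**Intermediate temperature.** For large $B$ one has $\widehat M_B(B)<0$. Indeed, the integrand is negative for $y>1$. The range $1\le y\le2$ contributes at most $-C'B^{-3/2}$ with $C'>0$, while the contribution of $y\le1$ is bounded above by $O(Be^{-B})$.

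Fix such a $B$. Then $M_B(B)<0$ for the first potential if $\kappa$ is large. The same holds for the second potential if $j$ is large, after the rescaling $u\to u/j$, because $-(1-u/j)^j\to-e^{-u}$ together with its derivatives.

Suppose the support were an interval $[0,B(t)]$ for all $t$. By (2.4), $B(t)$ is left continuous and $B(0+)=0$. It is also right continuous: by (5.2), $\varphi_t$ is positive at points arbitrarily close to $B(t)$, and this persists when $t$ increases slightly. So $B(t)$ would take the value $B$ fixed above, and (5.2) would give a negative density.

Hence some $\sigma_{t_2}$ has a gap between two of its parts. The function $\varphi_{t_2}$ cannot vanish throughout this gap, as analytic continuation would then force the density to vanish. This yields $c$ and $I$ satisfying (C2).

**Low temperature.** Condition (C1) holds for small $t_1$, since $\varphi_t$ increases to $v-v(0)$ as $t\downarrow0$.

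### 5.3 Proof of Theorem 3

Suppose that $v(u)=-\sum_{i=1}^{p}c_i(1-u)^{j_i}$ on $[0,1]$, with all $c_i>0$, has $p$ cycles in disjoint temperature intervals. For $p=1$ this is provided by (5.1). With $\kappa$ as above, put
$$
v_j(u)=v(u)-\frac{\kappa\,v'(0)}{j}(1-u)^j.
$$
Here $v'(0)>0$, and as $j\to\infty$,
$$
v_j(u)\to v(u),\qquad j\big(v_j(u/j)-v(0)\big)\to v'(0)\,(u-\kappa e^{-u}).\tag{5.4}
$$

Appendix B shows that in both limits a cycle of the limiting potential is also a cycle for all large $j$. The first limit preserves the $p$ old cycles. The second gives $v_j$ a new cycle at temperatures of order $1/j$, below all the old ones. By induction one obtains $m$ cycles in disjoint intervals, with $m$ negative powers.

Finally extend $u$ to $(-\infty,1]$ and add $(1-u)^D/D$. By appendix B again, all cycles survive for large $D$. The result is a potential (3.3) on $x\ge0$ with at least $2m$ critical temperatures. By Theorem 2 it has exactly $2m$.

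## 6 The hermitian model

Now let $V$ be real analytic on $\mathbb R$, with $V(x)/\log|x|\to\infty$ as $|x|\to\infty$, and let $\mu_T$ be the minimizer on $\mathbb R$. Facts (F1)–(F3) hold with
$$
Y_T(z)=V'(z)+2\int\frac{d\mu_T(y)}{y-z},
$$
where now $Y_T=\varphi_T'$ off the support and $2\pi\rho_T=|Y_T^2|^{1/2}$ on it. Weights, birth points and critical temperatures are defined as before.

**Theorem 4.** *(a) For such a potential, let $p$ be a monic polynomial of degree $\nu$ with only real roots, and suppose that $p(d/dx)^2V''\ge0$ on an interval $J\subset\mathbb R$ of positive length. Then (i) and (ii) of Theorem 1 hold. This applies in particular when $V^{(2\nu+2)}\ge0$ on $J$.*

*(b) A confining polynomial with $k$ nonconstant terms has at most $4k-4$ critical temperatures.*

For the proof, replace (4.1) by
$$
K_T=V''+2\int k_y\,d\mu_T(y),\qquad k_y(x)=(y-x)^{-2}.
$$
Off the support $K_T=\varphi_T''$, and section 4 applies unchanged once the Lemma is available with (4.5) for all real $y$ outside $[x_a,x_b]$.

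**(a)** In appendix A use exponentials $e^{tx}$ in place of the powers $x^{t-1}$, the operator $d/dx$ in place of $\theta+1$, and $P=p^2$. Since $P\ge0$ on $\mathbb R$, inequality (A.3) holds for every real $t$. Then (4.5) follows from
$$
(y-x)^{-2}=\int_0^\infty t\,e^{-t|y-x|}\,dt.
$$

**(b)** Consider first chains in $[0,\infty)$. The exponents of the negative terms of $V''$ can be covered by $\nu_+\le k-1$ disjoint pairs of consecutive nonnegative integers. Choose the monic $P$ of degree $2\nu_+$ for which $P(\theta+1)$ annihilates these powers. Then $P(\theta+1)K_0\ge0$ on $[0,\infty)$, and appendix A gives the Lemma for $y>0$.

For $y=-c\le0$, consider the function $(x+c)^{-2}$ followed by the $2\nu_+$ powers in increasing order. A nontrivial combination of $q$ of these functions has at most $q-1$ positive zeros. This follows from Descartes' rule after multiplication by $(x+c)^2$: a factor $x+c$ does not increase the number of sign changes, and adding a constant increases it by at most one.

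So the minors of the matrix of these functions at increasing positive points never vanish. They are positive for $c=0$, and hence for all $c\ge0$. Inequality (A.1) for the first row now gives (A.3) with $(x+c)^{-2}$ in place of $x^{t-1}$. This proves (4.5) for $y\le0$.

A chain in $[0,\infty)$ thus has total weight at most $k-1$. By reflection the same holds in $(-\infty,0]$, so every chain has total weight at most $2k-2$. By section 4.3 there are at most $2k-2$ multi-critical points and at most $2k-2$ births at positive temperature. This proves (b). The constant in (b) is not claimed to be optimal.

## 7 Conclusions

For the complex matrix model with a confining entire potential, the negative couplings limit the whole phase history. With $m$ of them the string susceptibility has at most $2m$ singularities. A multi-critical point of weight $w$ uses up $w$ of the $m$ available units, which are then missing at every other temperature and position. The count of critical temperatures is optimal, even among potentials with a single well.

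Two questions remain. The first is the exact maximum for a prescribed pattern of positive, negative and vanishing couplings, since the construction of section 5 uses widely separated exponents. The second concerns other interactions between eigenvalues. The proof rests mainly on the growth of the density with its mass and on the positive expansion (A.4), so similar bounds may hold for other repulsive gases on the line.

## A Construction of the functional

### A.1 Partial Laplace expansions

Let $A$ be an $n\times n$ totally positive matrix, meaning that all its minors are positive. Let $\Pi$ be the projection onto the first $l$ coordinates, and put $R=A\Pi A^{-1}$. Then
$$
(-1)^{l+r}\,(R_{rr}-\Pi_{rr})\ge0,\qquad 1\le r\le n.\tag{A.1}
$$
For $r=1$ this is the inequality of Gantmacher and Krein [16]. Its extension to the other rows is treated by Fallat and Vishwakarma [17]. A proof is included, based on three classical facts [18]:

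- positivity of the minors with consecutive rows and columns implies total positivity (Fekete);
- totally positive matrices are dense among the totally nonnegative ones (Whitney);
- an invertible totally nonnegative matrix is a product of positive diagonal matrices and matrices $1+cE_{ij}$, where $E_{ij}$ is a matrix unit, $|i-j|=1$ and $c\ge0$ (Whitney, Loewner).

The cases $l=0$ and $l=n$ are trivial. For the others, first
$$
(-1)^{l+j}R_{ij}\ge0\qquad(i\ne j).\tag{A.2}
$$
To prove this, rescale the columns of $A$ so that row $i$ consists of ones. This does not change $R$. Let $S_l$ be the sum of the first $l$ entries of column $j$ of $A^{-1}$, so that $R_{ij}=S_l$ and $S_n=0$. Summation by parts gives
$$
\sum_{l=1}^{n-1}d_{hl}S_l=0\quad(h\ne i,j),\qquad d_{hl}=\operatorname{sign}(h-i)\,(A_{h,l+1}-A_{hl}).
$$
The minor of $d$ with row set $H$ and columns $l,\dots,l+p-1$ equals the minor of $A$ with rows $H\cup\{i\}$ and columns $l,\dots,l+p$. So $d$ is totally positive, of size $(n-2)\times(n-1)$, and its null vector $S$ alternates in sign. As $S_1=(A^{-1})_{1j}$ has sign $(-1)^{1+j}$, this gives (A.2). By density, (A.2) holds for all invertible totally nonnegative matrices.

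Now build $A$ from the identity, for which $R=\Pi$, by multiplying with its factors from the left. A diagonal factor leaves the diagonal of $R$ unchanged. A factor $1+cE_{ij}$ adds $cR_{ji}$ to $R_{ii}$, subtracts it from $R_{jj}$, and changes no other diagonal entry. By (A.2) and $|i-j|=1$, no $(-1)^{l+r}R_{rr}$ decreases. This proves (A.1).

### A.2 Distinct points

Let $0<u_1<\dots<u_{2\nu+1}$ lie in $J$. The kernel of $P(\theta+1)$ has dimension $2\nu$. Each factor of this operator has the form
$$
(\theta+1-a)f=x^a\,(x^{1-a}f)'.
$$
By Rolle's theorem a nonzero element of the kernel has at most $2\nu-1$ positive zeros. Hence there is a unique functional
$$
\Lambda(f)=\sum_h\gamma_hf(u_h),\qquad\gamma_1=1,
$$
which annihilates the kernel. It depends continuously on the roots of $P$.

Its coefficients satisfy $(-1)^{h-1}\gamma_h\ge0$. Moreover, for every real $t$ with $P(t)\ge0$,
$$
\sum_{h=k}^l\gamma_hu_h^{t-1}\ge0\qquad\text{whenever }k\le l\text{ are both odd}.\tag{A.3}
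$$
By continuity it is enough to show this when $t$ and the roots of $P$ are all distinct and $P(t)>0$. If $P(t)=0$, this situation is reached by moving a root to the appropriate side of $t$.

Arrange these numbers as $e_1<\dots<e_{2\nu+1}$. Then $t=e_r$ with $r$ odd. The generalized Vandermonde matrix $A_{ih}=u_h^{e_i-1}$ is totally positive, and $\gamma$ is a positive multiple of column $r$ of $A^{-1}$. This gives the alternating signs. Up to that multiple, the sum in (A.3) is the value of $R_{rr}$ at $l$ minus its value at $k-1$. By (A.1) the former is at least $\mathbf 1_{r\le l}$ and the latter at most $\mathbf 1_{r\le k-1}$. This proves (A.3).

The kernel $k_y$ has the expansions
$$
k_y(x)=\sum_{j\ge1}j\,y^{-j}x^{j-1}\quad(x<y),\qquad k_y(x)=\sum_{j\ge1}j\,y^{j}x^{-j-1}\quad(x>y).\tag{A.4}
$$
Since $P\ge0$ at all integers, (A.3) also holds with $k_y(u_h)$ in place of $u_h^{t-1}$, for every $y>0$ outside $[u_k,u_l]$.

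Finally $\Lambda(K_0)\ge0$. Indeed, a function $f$ with $\Lambda(f)=0$ agrees with an element of the kernel at all $2\nu+1$ points. By Rolle's theorem $P(\theta+1)f$ then has a zero in $[u_1,u_{2\nu+1}]$. Choose $t$ with $P(t)>0$. This observation and (A.3) give $\Lambda(x^{t-1})>0$. If $\Lambda(K_0)$ were negative, $\Lambda$ would annihilate $K_0+cx^{t-1}$ for some $c>0$. That is impossible, because by (3.1)
$$
P(\theta+1)\big(K_0+cx^{t-1}\big)=x^{-1}P(\theta)\theta^2V+cP(t)x^{t-1}>0.
$$

### A.3 Coinciding points

Let the first $2w_1-1$ of the $u_h$ tend to $x_1$, the next one to $\xi_1$, the next $2w_2-1$ to $x_2$, and so on, all staying in $J\cap(0,\infty)$. This uses exactly $2\nu+1$ points. Each group tending to an $x_i$ begins and ends with an odd index. The points tending to the $\xi_i$ have even indices.

Write $\Lambda$ in terms of divided differences, $\Lambda(f)=\sum_h\beta_h\,f[u_1,\dots,u_h]$, and rescale by a positive factor so that $\sum_h|\beta_h|=1$. Along a subsequence the $\beta_h$ converge. Then $\Lambda$ converges on smooth functions to a functional of the form $L_{1n}$. The limit is nonzero, because the confluent divided differences are linearly independent.

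Applying $\Lambda$ to functions cut off near the relevant points shows that the signs at simple points, the block inequalities (4.5) and inequality (4.6) all pass to the limit. If every $L_i$ vanished, (4.5) for $L_{1n}$ would force every $B_i$ to vanish, and the limit would be zero. This proves the Lemma.

## B Stability of cycles

At a fixed temperature $t$ put
$$
h(z)=2\int\log|z-y|\,d\mu_t(y)+\ell_t,
$$
so that $h\le v$ on $\Sigma$, with equality on $\sigma_t$. Let $\tilde h$ belong to another potential at the same temperature. The principle of domination [10, Theorem II.3.2] gives
$$
\tilde h\le v+\epsilon\ \text{ on }\sigma_t\quad\Longrightarrow\quad\tilde h\le h+\epsilon\ \text{ on }\mathbb C.\tag{B.1}
$$
It implies that $h$ converges locally uniformly in the plane in each of the three limits of section 5.3.

1. In the first limit of (5.4) the potentials converge uniformly on $[0,1]$. Apply (B.1) in both directions.

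2. In the second limit they converge locally uniformly on the growing intervals $[0,j]$. They are bounded below by $\delta u-C$, with $\delta>0$ and $C$ independent of $j$, because $v$ is strictly increasing and $v'(0)>0$. The function $h$ of the limiting potential grows only logarithmically. So for large $j$, $h-\epsilon$ lies below the $j$-th potential on all of $[0,j]$, and (B.1) again applies in both directions.

3. Let $h_D$ belong to $v+(1-u)^D/D$ on $(-\infty,1]$, and let $h^\delta$ belong to the polynomial $v$ on $[-\delta,1]$. For fixed $\delta>0$ and large $D$, (B.1) gives $h^\delta\le h_D\le h^0+1/D$. An affine change of variable and case 1 show that $h^\delta\to h^0$ as $\delta\to0$.

Taking Laplacians, the measures converge against continuous functions of compact support. Thus (C2) persists. So does (C1), where the lower bound $\delta u-C$ controls large $u$ in case 2.

For (C3), note that $\bar I$ stays away from $u=0$, so the second derivatives of the potentials converge uniformly on $\bar I\cap\Sigma$. By monotone convergence and compactness, (C3) for the limiting potential remains true with the smaller kernel $\chi(y)/((y-u)^2+\eta)$, for some $\eta>0$ and some compactly supported continuous cutoff $0\le\chi\le1$. In this form the inequality persists as well.
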